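# Fault tolerance of distributed state-and-fault estimation at finite data rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many faulty nodes a multi-agent system with relative measurements can tolerate when its nodes exchange finitely many bits per sampling period. With unlimited communication, the $\ell_1$ estimator of Hashimoto, Chong and Dimarogonas is exact whenever fewer than half of the $M$ nodes are faulty at each time. We show that this tolerance can be out of reach at every finite rate. We consider identical linear agents with spectral radius $\lambda\ge1$, known initial state and inputs, exact relative measurements, bounded faults whose locations may change, and the worst-case error of deterministic estimators. First, bounded error becomes impossible on a path at $\sqrt{8M}$ faults, up to an additive 10. On graphs of bounded degree, the threshold is within constant factors of the vertex integrity. Second, for fault counts below $M/2$ that meet our impossibility condition, we determine the optimal error after $T$ steps at $R$ bits per step. Up to constant factors, it is $T^d2^{-\Theta(R)}$ if $\lambda=1$, where $d$ is the largest Jordan block size on the unit circle, and $\lambda^T2^{-\Theta(\sqrt{RT})}$ if $\lambda>1$ and $T\ge16R$. The lower bounds allow arbitrary interaction, memory and computation.

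## I. Introduction

A formation of identical vehicles that loses its GPS signal can still measure relative states, but its common motion becomes unobservable. Hashimoto, Chong and Dimarogonas [1] showed that sparse faults do not spoil the estimate in this situation. If the initial state is known, an $\ell_1$ estimator recovers all states and faults if and only if fewer than half of the nodes are faulty at each time. This condition is the same for every connected graph. Their distributed implementation reaches the centralized solution in the limit of infinitely many exchanges of real vectors per sampling period. They also bound the propagation of numerical errors, and observe in simulation that these errors accumulate until GPS returns.

Later work has treated biased relative measurements [2], block-sparse localization errors [3], distributed median observers [4], and general linear systems with sparse inputs [5], [6]. These results concern real-valued data. For limited communication, the data-rate theorems [7], [8] show that finitely many bits per step keep the estimation error of an observable linear plant bounded under bounded disturbances. One might therefore expect that a sufficiently high finite rate preserves the tolerance of [1], with bounded error in place of zero error.

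In this paper we prove that this expectation is false. For deterministic estimators and the model of Section III, the contributions are as follows.

1. We locate the number of faults at which bounded error becomes impossible at every finite rate, for agents with spectral radius at least one. It lies between $\sqrt{8M}-10$ and $\sqrt{8M}$ on a path. It has the order of the vertex integrity on graphs of bounded degree, and hence order $M^{2/3}$ on square grids.
2. We give an explicit lower bound on the error that each node makes about its own state, under a combinatorial condition on the number of faults. When this number is also below $M/2$, simple estimators match the bound up to constant factors and constants in the exponent.
3. Under a second combinatorial condition, we give a finite-rate estimator whose state and fault errors are uniformly as small as desired.

The closest combinatorial results come from system-level diagnosis [9] and corruption detection [10], where nodes report whether their neighbors are faulty. Jin, Mossel and Ramnarayan [11, Lemma 1] showed that the number of corrupt nodes needed to hide every truthful node lies between half the vertex integrity and the vertex integrity. Our estimator adapts their rule of trusting a largest consistent component and combines it with standard predictive quantization. Their impossibility argument does not apply here. Our nodes are truthful, can describe the magnitudes they measure, can revisit old data, and are not required to identify any healthy node. The main work is to show that these abilities cannot prevent the errors from accumulating.

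The proof uses the rectangle property of deterministic protocols [12] and an entropy argument (Lemma 1). Entropy is a standard tool for adding up communication costs over many instances [13]; see [14] for recent results on approximate majorities of Boolean instances. Lemma 1 instead tracks entropy and hidden drift in a single potential. Its greedy choice of one entry per row was suggested by the colorful Carathéodory theorem [15].

Section II collects preliminaries and Section III states the problem. Sections IV and V analyze the number of tolerable faults and the growth of the error. Section VI gives the estimator, Section VII an example, and Section VIII conclusions. The theorems are proved in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix. The $p$-th component of $x$ is $x^{(p)}$. Logarithms are to base 2.

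## II. Preliminaries

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=[M]$ and maximum degree $\Delta$. Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The power $\mathcal G^r$ joins distinct nodes whose distance in $\mathcal G$ is at most $r$. The *vertex integrity* [16] is

$$\iota(\mathcal G)=\min_{S\subseteq\mathcal V}\big(|S|+\text{number of nodes in a largest component of }\mathcal G-S\big).$$

It is $O(M^{2/3})$ for planar graphs and $\Theta(M^{2/3})$ for square grids [17].

### B. Entropy

We use Shannon entropy $H$ and mutual information $I$ for random variables with finitely many values. If $U$ takes nonnegative integer values, Gibbs' inequality with the distribution $2^{-u-1}$ gives

$$H(U)\le1+\mathbb E U.\tag{1}$$

Let $X_1,\dots,X_m,Y$ be independent, let $X=(X_1,\dots,X_m)$, and let $X_{-i}$ omit $X_i$. For any $Z$,

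$$I(X;Z\mid Y)\le\sum_{i=1}^m I(X_i;Z\mid Y,X_{-i}).\tag{2}$$

Indeed, $H(X\mid Y)=\sum_iH(X_i\mid Y,X_{-i})$ by independence, while the chain rule gives $H(X\mid Z,Y)\ge\sum_iH(X_i\mid Z,Y,X_{-i})$.

## III. Problem formulation

### A. Dynamics

We take the model of [1] with identical agents and no absolute measurement after time 0. Node $i$ has state $x_i\in\mathbb R^n$, with

$$x_i(k)=Ax_i(k-1)+Bu_i(k-1)+f_i(k),\qquad k\ge1.$$

It measures $y_{ij}(k)=x_i(k)-x_j(k)$ exactly for each $j\in\mathcal N_i$. It is *faulty* at time $k$ if $f_i(k)\ne0$, and *healthy* otherwise. Faults affect only the dynamics. We write $\lambda$ for the spectral radius of $A$.

**Assumption 1.** All nodes know $\mathcal G$, $A$, $B$, $x(0)$, the input sequence and an integer $s$. At each time at most $s$ nodes are faulty, and $\|f_i(k)\|\le1$ for all $i,k$.

Such fault sequences are called *admissible*. As in [1], the faulty set may change with time. The amplitude bound is the usual one in data-rate problems, and its value only fixes the unit.

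After subtracting the known response, we may take $x(0)=0$ and $u=0$. The measurement history of node $i$ is then equivalent to the history of its *residuals*

$$z_{ij}(k)=y_{ij}(k)-Ay_{ij}(k-1)=f_i(k)-f_j(k),\qquad j\in\mathcal N_i.$$

### B. Estimation at a finite data rate

**Definition 1.** An *estimator of rate* $R\in\{1,2,\dots\}$ is a deterministic scheme of the following form. After each measurement, $R$ bits are broadcast to all nodes, one at a time. The earlier bits determine the sender of the next bit. Its value is any function of the earlier bits and the sender's measurement history. Each node $v$ then computes an estimate $\hat x^v(k)$ of $x(k)$ from all bits so far and its own measurement history.

A scheme that sends $r$ bits per period over each directed link, in any number of rounds, is a special case with $R=2|\mathcal E|r$. Conversely, a broadcast can be relayed with one bit on each edge of a spanning tree. Thus the broadcast and neighbor-to-neighbor models have the same notion of finite rate.

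We ask two questions.

- *How many faults can be tolerated?* Let $s^*$ be the least $s$ for which no estimator of finite rate keeps $\max_v\|\hat x^v(k)-x(k)\|$ bounded over all times and all admissible faults.
- *How fast must the error grow?* Let $e(T,R)$ be the infimum, over estimators of rate $R$, of the worst-case value of $\max_v\|\hat x^v(T)-x(T)\|$. Here the estimator may depend on $T$.

## IV. Analysis of the number of tolerable faults

The answer involves two graph parameters. The first describes when local equality tests reveal a healthy node.

**Definition 2.** Given a fault vector $(f_i)_{i\in\mathcal V}$, keep the edges $\{i,j\}$ of $\mathcal G^2$ for which $f_i=f_j$. The resulting components are *plateaus*. Let $\sigma(\mathcal G)$ be the least number of faulty nodes in a fault vector for which some largest plateau is faulty.

The second describes when faults can conceal other faults.

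**Definition 3.** A *screen with $m$ labels* consists of a partition $\mathcal V=\mathcal V_a\cup\mathcal V_b$ and maps $\alpha,\beta:\mathcal V\to[m]$ such that

- $\beta$ is constant on $\bar{\mathcal N}_i$ for each $i\in\mathcal V_a$;
- $\alpha$ is constant on $\bar{\mathcal N}_i$ for each $i\in\mathcal V_b$.

Its *wall* is $\mathcal W=\{i:\alpha(i)\ne\beta(i)\}$, and its *cells* are $\mathcal C_l=\{i:\alpha(i)=\beta(i)=l\}$. Its *cost* is $|\mathcal W|+\max_l|\mathcal C_l|$. Let $\tau(\mathcal G)$ be the least cost of a screen.

**Theorem 1.** Suppose that Assumption 1 holds and $\lambda\ge1$. Then

$$\tfrac12\iota(\mathcal G)\le\tfrac12\iota(\mathcal G^2)\le\sigma(\mathcal G)\le s^*\le\tau(\mathcal G)\le\iota(\mathcal G^4)\le(\Delta^2+1)\,\iota(\mathcal G).$$

If $\mathcal G$ is a path with $M\ge4$ nodes, then

$$\sqrt{8M}-10<\sigma(\mathcal G)\le s^*\le\tau(\mathcal G)\le\sqrt{8M}.$$

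The proof is in Appendix A. At finite rate, the tolerance therefore depends on the topology. A family of bounded-degree graphs tolerates a fixed positive fraction of faulty nodes if and only if its vertex integrity is linear in $M$. In particular, no planar family of bounded degree does.

## V. Analysis of the growth of the estimation error

The following lower bound is the main technical result.

**Theorem 2.** Suppose that Assumption 1 holds and that $\mathcal G$ has a screen with $m$ labels and cost at most $s$. Let $J\subseteq\{0,\dots,T-1\}$ be nonempty, and put $w=\min_{j\in J}\|A^j\|$. For every estimator of rate $R$ and every node $v$, some admissible fault sequence gives

$$\|\hat x^v_v(T)-x_v(T)\|\ \ge\ \frac{|J|\,w}{2mn\,4^m}\;2^{-mnRT/|J|}.\tag{3}$$

The proof is in Appendix B. If $\lambda\ge1$, we can take $|J|=T$ and $w=1$. The error then grows at least linearly at every fixed rate, even if a single node only wants to know its own state. The next theorem shows that (3) gives the correct form of growth.

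**Theorem 3.** Suppose that Assumption 1 holds and $\tau(\mathcal G)\le s<M/2$. There are constants $c,C>0$, depending only on $\mathcal G$ and $A$, with the following properties.

(a) Let $\lambda=1$, and let $d$ be the largest size of a Jordan block of $A$ with eigenvalue of modulus one. For all $T,R\ge1$,

$$c\,T^d\,2^{-CR}\le e(T,R)\le C\,T^d\,2^{-cR}.$$

(b) Let $\lambda>1$. For all $R\ge1$ and $T\ge16R$,

$$c\,\lambda^T2^{-C\sqrt{RT}}\le e(T,R)\le C\,\lambda^T2^{-c\sqrt{RT}}.$$

For fixed $\varepsilon>0$ and $T\to\infty$, the least rate with $e(T,R)\le\varepsilon$ is $\Theta(\log T)$ in case (a) and $\Theta(T)$ in case (b).

The proof is in Appendix C. In case (b), $e(T,R)^{1/T}\to\lambda$ for every fixed $R$. No finite rate improves on the exponential growth rate obtained without any communication.

**Remark 1 (actuator faults).** Suppose that the amplitude bound is replaced by $f_i=Lg_i$ with $\|g_i\|\le1$, for a fixed matrix $L$. The proof of Theorem 2 applies with $A^jL$ in place of $A^j$. For sampled double integrators with velocity faults, the agent model simulated in [1], the lower bound is quadratic in $T$.

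## VI. Distributed implementation

When $s<\sigma(\mathcal G)$, finitely many bits identify a healthy node. Every fault is then a sum of residuals along a path to that node. Each sender knows its own rounding error exactly and can compensate for it at the next step.

**Algorithm 1.** Fix a spanning tree and $\delta>0$. Set $\hat x_v(0)=0$ and $\xi_{iv}(0)=0$ for all $i,v\in\mathcal V$. At each time $k\ge1$:

1. Each node $i$ broadcasts which pairs $j,l\in\bar{\mathcal N}_i$ satisfy $f_j(k)=f_l(k)$. It reads this from its residuals.
2. All nodes compute the plateaus. They select the least-numbered node $r(k)$ that belongs to a largest plateau.
3. For each $v$, node $i$ sets $g_{iv}(k)=z_{ij}(k)$ if the tree path from $v$ to $r(k)$ passes from $i$ to a neighbor $j$, and sets $g_{iv}(k)=0$ otherwise. It broadcasts a componentwise nearest integer vector $q_{iv}(k)$ to $(A\xi_{iv}(k-1)+g_{iv}(k))/\delta$, and stores
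$$\xi_{iv}(k)=A\xi_{iv}(k-1)+g_{iv}(k)-\delta q_{iv}(k).$$
4. All nodes set $\hat f_v(k)=\delta\sum_iq_{iv}(k)$ and $\hat x_v(k)=A\hat x_v(k-1)+\hat f_v(k)$ for each $v$.

**Theorem 4.** Suppose that Assumption 1 holds and $s<\sigma(\mathcal G)$. For any $A$, Algorithm 1 can be run at rate

$$R=M^3+nM^2\big\lceil\log(\|A\|+2+4/\delta)\big\rceil.$$

At all times it satisfies $\|\hat x(k)-x(k)\|\le M\delta/2$ and $\|\hat f(k)-f(k)\|\le(1+\|A\|)M\delta/2$.

The proof is in Appendix D.

**Remark 2.** The obstruction in Theorem 2 needs both distributed measurements and moving faults. Let $s<M/2$. A node with access to all measurements could find a healthy node by majority and announce it in place of steps 1 and 2. If instead the faulty set were fixed, steps 3 and 4 with $r(k)=1$ would track every $x_v-x_1$ to within $M\delta/2$. Most nodes would have $x_v=0$, so a componentwise median would recover $-x_1$ to the same accuracy. In both cases a finite rate suffices.

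## VII. Illustrative example

Consider a platoon of 19 scalar integrators ($A=1$) on a path. The following labels form a screen with $\mathcal V_a=\{7,\dots,13\}$. The last row gives a fault vector with parameters $a,b\in[0,1]^3$.

| Nodes | 1–5 | 6, 7 | 8–12 | 13, 14 | 15–19 |
|---|---|---|---|---|---|
| $(\alpha,\beta)$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(3,2)$ | $(3,3)$ |
| Fault | $a_1-b_1$ | $a_1-b_2$ | $a_2-b_2$ | $a_3-b_2$ | $a_3-b_3$ |

The nodes of $\mathcal V_a$ see only differences between entries of $a$. The other nodes see only differences between entries of $b$. If $a$ and $b$ differ in at most one entry, at most nine nodes are faulty. To detect a small fault in a cell, the two groups must compare numbers that the wall has made large.

Since $9<19/2$, the centralized estimator of [1] is exact for $s=9$. By Theorem 2, every estimator of rate $R$ has worst-case error at least $T\,8^{-R}/384$ at every vehicle.

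For a platoon of 1000 vehicles, [1] tolerates 499 faults per step. By Theorem 1, the largest number that can be tolerated at a finite rate is between 79 and 88.

## VIII. Conclusions

In the model studied here, the tolerance of one half cannot be retained at any finite data rate on large paths or grids. We located the finite-rate threshold to within an additive constant on paths and a constant factor on graphs of bounded degree. We also determined the form of the optimal error for $\tau(\mathcal G)\le s<M/2$. The range $\sigma(\mathcal G)\le s<\tau(\mathcal G)$ and the best constants in Theorem 3 remain open. Our lower bounds do not cover randomized estimators that may fail with positive probability.

## Appendix A. Proof of Theorem 1

Theorems 2 and 4, proved independently below, give $\sigma(\mathcal G)\le s^*\le\tau(\mathcal G)$. It remains to bound the graph parameters.

**Lower bounds on $\sigma$.** Since $\mathcal G$ is a spanning subgraph of $\mathcal G^2$, we have $\iota(\mathcal G)\le\iota(\mathcal G^2)$. Take a fault vector attaining $\sigma$, with faulty set $S$ and a faulty largest plateau $P$. The components of $\mathcal G^2-S$ are the healthy plateaus. Each has at most $|P|\le|S|$ nodes, so $\iota(\mathcal G^2)\le2\sigma$.

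**Upper bounds on $\tau$.** Let $S$ attain $\iota(\mathcal G^4)$, and let $K_1,\dots,K_q$ be the components of $\mathcal G^4-S$. Their pairwise distances in $\mathcal G$ are at least 5. Define:

- $\alpha=l$ on $K_l$, and $\alpha=q+1$ on $S$;
- $\beta=l$ on the nodes within distance 2 of $K_l$, and $\beta=q+2$ elsewhere;
- $\mathcal V_a$ as the set of nodes within distance 1 of some $K_l$.

For $i\in\mathcal V_a$, the set $\bar{\mathcal N}_i$ lies within distance 2 of one $K_l$, so $\beta$ is constant on it. For $i\in\mathcal V_b$, we have $\bar{\mathcal N}_i\subseteq S$, so $\alpha$ is constant on it. This screen has wall $S$ and nonempty cells $K_l$. Hence $\tau\le\iota(\mathcal G^4)$.

Next let $S_0$ attain $\iota(\mathcal G)$, and let $S'$ consist of the nodes within distance 2 of $S_0$. Then $|S'|\le(\Delta^2+1)|S_0|$. A path of length at most 4 between nodes outside $S'$ cannot meet $S_0$. Each component of $\mathcal G^4-S'$ therefore lies in a component of $\mathcal G-S_0$. This gives $\iota(\mathcal G^4)\le(\Delta^2+1)\iota(\mathcal G)$.

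**Path, upper bound.** Put $m=\lceil\sqrt{M/2}\rceil\ge2$. We have $M\ge3m-2$. For $m=2$ this is the hypothesis, and for $m\ge3$ it follows from $M>2(m-1)^2$.

We can thus choose nonempty intervals $\mathcal C_1,\dots,\mathcal C_m$, with sizes differing by at most one, that cover the path except for a gap of two nodes between consecutive intervals. Set $\alpha=\beta=l$ on $\mathcal C_l$. On the gap between $\mathcal C_l$ and $\mathcal C_{l+1}$, let $\alpha$ be the odd member of $\{l,l+1\}$ and $\beta$ the even member.

Each node is within distance 1 of exactly one $\mathcal C_l$. Assign it to $\mathcal V_a$ if $l$ is even and to $\mathcal V_b$ if $l$ is odd. Its closed neighborhood lies in $\mathcal C_l$ and the adjacent gaps, where the required label equals $l$. This is a screen of cost

$$2(m-1)+\Big\lceil\frac{M+2}{m}\Big\rceil-2\ \le\ 2(m-1)+\frac Mm\ \le\ \sqrt{8M}.$$

**Path, lower bound.** Take a fault vector attaining $\sigma$. Let a faulty largest plateau have $g$ nodes, and put $g'=\sigma-g$. Consecutive nodes of this plateau are at distance at most 2, so it spans an interval of at most $2g-1$ nodes.

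Delete that interval. From what remains, delete every maximal run of two or more faulty nodes. At most $2+g'/2$ intervals are left. The healthy nodes in each of them belong to one plateau, so there are at most $g$ of them. Consequently,

$$M\le2g-1+g'+g\Big(2+\frac{g'}2\Big)=\frac{(g+2)(g'+8)}2-9<\frac{(\sigma+10)^2}{8}.\qquad\square$$

## Appendix B. Proof of Theorem 2

We first prove a statement about colorings of arrays. Rows will represent times, columns will represent labels, and colors will represent strings of broadcast bits.

**Lemma 1.** Let $\Omega=\{0,\dots,N-1\}^{t\times m}$. Fix $j_0\in[m]$ and put $\ell(a)=\sum_ka_{k,j_0}$. Let $\Pi$ be a function on $\Omega$ with at most $2^Q$ values. Suppose that $\Pi$ is unchanged when the same integer is added to all entries of one row, provided the result lies in $\Omega$. Then there are $a,b\in\Omega$, differing in at most one entry of each row, such that $\Pi(a)=\Pi(b)$ and

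$$\ell(b)-\ell(a)\ge t\Big(\frac1m\log\frac Nm-1\Big)-Q.$$

*Proof.* Let $a$ be uniform on $\Omega$, so that its entries are independent, and write $\Pi$ for $\Pi(a)$. For a set $F$ of positions, let $a_{F^c}$ denote the entries outside $F$. Define

$$h_F(a)=\max\{\ell(b):b\in\Omega,\ b_{F^c}=a_{F^c},\ \Pi(b)=\Pi(a)\}.$$

This is a function of $(\Pi,a_{F^c})$, and it is nondecreasing in $F$. Consider the potential

$$\Phi(F)=H(\Pi\mid a_{F^c})+\mathbb E\,[h_F(a)-\ell(a)].$$

Clearly $\Phi(\emptyset)=0$. Suppose that $F$ has no position in row $k$, and put $F_i=F\cup\{(k,i)\}$. We claim that

$$\sum_{i=1}^m\big(\Phi(F_i)-\Phi(F)+1\big)\ge\log\frac Nm.\tag{4}$$

Let $X=(X_1,\dots,X_m)$ be row $k$. Let $Y$ consist of the entries outside both $F$ and row $k$. Write $h=h_F(a)$, which is a function of $(\Pi,X,Y)$.

*Step 1: shifting row $k$ shifts $h$.* Suppose that $a'\in\Omega$ is obtained from $a$ by adding $\theta$ to every entry of row $k$. Every array $b$ in the maximum defining $h_F(a)$ has the same row $k$ as $a$. Adding $\theta$ to that row is a bijection onto the arrays in the maximum defining $h_F(a')$, by the invariance of $\Pi$. It increases $\ell$ by $\theta$. Hence $h_F(a')=h_F(a)+\theta$.

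Let $D=(X_i-X_1)_{i\in[m]}$, and let $Y'$ consist of all rows other than $k$. The pair $(D,Y')$ determines $(\Pi,Y)$. By the preceding paragraph, $h$ is an injective function of $X$ once $(D,Y')$ is given.

The values of $D$ correspond to the rows with minimum entry zero. There are $N^m-(N-1)^m\le mN^{m-1}$ of these. Therefore

$$H(h\mid\Pi,Y)\ge H(h\mid D,Y')=H(X\mid D)=m\log N-H(D)\ge\log\frac Nm.$$

Since $h$ is a function of $(\Pi,X,Y)$, it follows that

$$I(X;\Pi,h\mid Y)\ge I(X;h\mid\Pi,Y)=H(h\mid\Pi,Y)\ge\log\frac Nm.\tag{5}$$

*Step 2: the contribution of one entry.* For each $i$,

$$I(X_i;\Pi\mid Y,X_{-i})=H(\Pi\mid a_{F_i^c})-H(\Pi\mid a_{F^c}).$$

The variable $h_{F_i}$ is a function of $(\Pi,Y,X_{-i})$, and $h_{F_i}-h$ is a nonnegative integer. By (1),

$$I(X_i;h\mid\Pi,Y,X_{-i})\le H(h\mid\Pi,Y,X_{-i})\le H(h_{F_i}-h)\le1+\mathbb E\,[h_{F_i}-h].$$

Adding these two relations gives

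$$I(X_i;\Pi,h\mid Y,X_{-i})\le\Phi(F_i)-\Phi(F)+1.\tag{6}$$

Now (2), with $Z=(\Pi,h)$, together with (5) and (6), proves (4).

*Step 3: greedy selection.* Starting from the empty set, use (4) to add one position in each row, increasing $\Phi$ by at least $\frac1m\log\frac Nm-1$ each time. The entropy term of $\Phi$ never exceeds $Q$. The final set $F$ thus satisfies

$$\mathbb E\,[h_F(a)-\ell(a)]\ge t\Big(\frac1m\log\frac Nm-1\Big)-Q.$$

Choose an array $a$ that attains at least this mean, and an array $b$ that attains $h_F(a)$. $\square$

*Proof of Theorem 2.* We may assume $w>0$. The norm of $A^j$ is the largest $\ell_1$ norm of its rows. Some row index $p$ attains this maximum for at least $|J|/n$ elements of $J$. Let $K\subseteq[T]$ be the set of corresponding times $k=T-j$, and put $t=|K|\ge|J|/n$. By scaling the sign vector of row $p$, choose $\eta_k\in\mathbb R^n$ with

$$\|\eta_k\|\le1,\qquad(A^{T-k}\eta_k)^{(p)}=w,\qquad k\in K.$$

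Put $N=\lceil m4^m2^{mRT/t}\rceil$, and index the rows of $\Omega$ by $K$. For $a,b\in\Omega$, define

$$f^{a,b}_i(k)=\frac{a_{k,\alpha(i)}-b_{k,\beta(i)}}{N-1}\,\eta_k\quad\text{for }k\in K,$$

and set $f_i^{a,b}(k)=0$ at other times. These faults have norm at most one. If $a$ and $b$ differ in at most one entry of each row, then at each time the faulty nodes lie in the wall and at most one cell. In that case $f^{a,b}$ is admissible.

Let $\Pi(a)$ be the string of $RT$ bits broadcast up to time $T$ under $f^{a,a}$. Adding a constant to a row of $a$ leaves $f^{a,a}$ unchanged, so Lemma 1 applies with $Q=RT$. Take $j_0=\beta(v)$ if $v\in\mathcal V_a$, and $j_0=\alpha(v)$ if $v\in\mathcal V_b$. Since $\frac1m\log\frac Nm-1\ge RT/t+1$, we obtain $a,b$ such that $f^{a,b}$ is admissible and

$$\Pi(a)=\Pi(b),\qquad\ell(b)-\ell(a)\ge t.$$

Run the estimator on $f^{a,b}$. By Definition 3, the terms in $b$ cancel from the residuals of every node in $\mathcal V_a$. These nodes have the same measurements as under $f^{a,a}$. Likewise, the nodes in $\mathcal V_b$ have the same measurements as under $f^{b,b}$.

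All three runs therefore produce the same bits up to time $T$. Indeed, if they agree so far, they have the same next sender. That sender acts in the mixed run as it does in one of the other two runs, and those two runs agree.

If $v\in\mathcal V_a$, node $v$ returns the same estimate under $f^{a,b}$ and $f^{a,a}$. If $v\in\mathcal V_b$, it returns the same estimate under $f^{a,b}$ and $f^{b,b}$. Since $x_v(T)=\sum_kA^{T-k}f_v(k)$, in either case the two true values of $x_v^{(p)}(T)$ differ by

$$\frac{w\,(\ell(b)-\ell(a))}{N-1}\ge\frac{tw}{m4^m}\,2^{-mRT/t}.$$

In one of the two runs the error is at least half of this. The expression increases with $t$, so $t\ge|J|/n$ gives (3). $\square$

## Appendix C. Proof of Theorem 3

Constants may change from line to line. We use the following consequences of the Jordan form. If $\lambda=1$, then $\|A^j\|$ lies between constant multiples of $(j+1)^{d-1}$. If $\lambda>1$, then $\lambda^j\le\|A^j\|\le C(j+1)^{n-1}\lambda^j$.

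**Lower bounds.** Apply Theorem 2 with a screen of cost $\tau(\mathcal G)$. For (a), take $J=\{\lfloor T/2\rfloor,\dots,T-1\}$. Then $|J|\ge T/2$ and $w\ge cT^{d-1}$, which gives the bound.

For (b), put $t=\lceil\sqrt{RT}\rceil$. Since $T\ge16R$, we have $t\le T/2$. Take $J=\{T-t,\dots,T-1\}$. Then $w\ge\lambda^{T-t}$, $RT/t\le\sqrt{RT}$ and $t\le2\sqrt{RT}$, which gives the bound.

**Estimating one fault vector.** Fix a spanning tree. Each component of each tree residual lies in $[-2,2]$, so $\nu\ge0$ bits describe it to within $2^{1-\nu}$. By summing along tree paths, all nodes obtain vectors $\pi_v$ with

$$\|\pi_v-(f_v-f_1)\|\le2M2^{-\nu}.$$

More than half of the nodes are healthy. A componentwise median $\mu$ of the $\pi_v$ is therefore within $2M2^{-\nu}$ of $-f_1$. Hence $\hat f_v=\pi_v-\mu$ satisfies

$$\|\hat f_v-f_v\|\le4M2^{-\nu}.$$

This is the $\ell_1$ minimization of [1], applied to the quantized tree residuals. It uses at most $nM\nu$ bits.

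**Upper bounds.** Apply this procedure at every step with $\nu=\lfloor R/(nM)\rfloor$, and set $\hat x_v(T)=\sum_kA^{T-k}\hat f_v(k)$. For every $A$, this gives

$$e(T,R)\le8M\,2^{-R/(nM)}\sum_{j<T}\|A^j\|.\tag{7}$$

This proves the upper bound in (a).

For (b), keep $t=\lceil\sqrt{RT}\rceil$ and describe only the first $t$ fault vectors, using

$$\nu=\Big\lfloor\frac{RT}{2nMt}\Big\rfloor\ge\frac{\sqrt{RT}}{4nM}-1.$$

This takes at most $RT/2$ bits, which can be sent during steps $t+1,\dots,T$. Estimate the later faults by zero. The error is at most

$$4M2^{-\nu}\sum_{j<T}\|A^j\|+\sum_{j<T-t}\|A^j\|\le CT^n\lambda^T\big(2^{-\nu}+\lambda^{-t}\big)\le C\lambda^T2^{-c\sqrt{RT}}.$$

In the last step, $T^n$ is absorbed by decreasing $c$ and increasing $C$, since $R\ge1$.

Finally, the lower bounds show that $e(T,R)\le\varepsilon$ requires $R=\Omega(\log T)$ in (a). In (b), either $R>T/16$ or the lower bound applies, and both cases give $R=\Omega(T)$. By (7), rates of these orders suffice. $\square$

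## Appendix D. Proof of Theorem 4

Any two nodes at distance at most 2 lie in a common closed neighborhood. Step 1 therefore determines the plateaus, using at most $M^3$ bits. Since $s<\sigma(\mathcal G)$, the node $r(k)$ is healthy. The residuals along the tree path telescope, so

$$\sum_ig_{iv}(k)=f_v(k)-f_{r(k)}(k)=f_v(k).$$

Induction on $k$ now gives

$$x_v(k)-\hat x_v(k)=\sum_i\xi_{iv}(k).$$

Rounding ensures $\|\xi_{iv}(k)\|\le\delta/2$, which proves the state bound. The fault bound follows from

$$f_v(k)-\hat f_v(k)=\big(x_v(k)-\hat x_v(k)\big)-A\big(x_v(k-1)-\hat x_v(k-1)\big).$$

Since $\|g_{iv}(k)\|\le2$, we have $\|q_{iv}(k)\|\le\|A\|/2+2/\delta+1/2$. Each of the $nM^2$ integers sent in step 3 thus has at most $\|A\|+2+4/\delta$ possible values. This gives the stated rate. $\square$
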